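# The Finite-Memory Zonotopic Mixture Filter: Near-Optimality Among Robust Estimators and Undecidability of the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zonotopic mixture noise arises in two stages: a zonotope is selected at random, and the noise may then be any point of it. Filtering under this model involves exponentially many mode histories, and it has not been known what is lost by keeping only boundedly many. For every detectable linear time-invariant system with i.i.d. modes, this paper constructs a recursive filter with a bounded number of zonotopes that remembers only the first and last $L$ modes of each history. Its randomized enclosure contains the state with a prescribed probability at each instant, however the noise is chosen within the zonotopes. Uniformly in time, its worst-case expected size is at most $O(e^{-cL})$ above that of any estimator that must tolerate a fixed, arbitrarily small perturbation of the zonotopes and the mode probabilities. If the initial state is known, the probabilities need not be perturbed, and the excess is $O(L^{-1/2})$. The constants depend on the system and the perturbation and can be very large. Indeed, neither the optimal steady-state size nor a design that approaches it can be computed from the model by any algorithm.

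## 1 Introduction

A state estimator used for fault diagnosis or safe control must report a region for the state, together with a reliable statement of how often that region is wrong. It must also run indefinitely in a fixed amount of memory.

The two classical noise descriptions meet these demands differently. Bayesian filters attach probabilities to regions, but need the complete noise law. Set-membership filters, such as the zonotopic Kalman filter [2], need only bounds, but cannot exchange a small risk for a smaller region. Several estimators combine the two by adding a bounded term to a stochastic one [3, 4].

González, Cedeño and Puig [1] recently proposed a different combination. A random mode selects a zonotope, and nothing is assumed about the noise inside it. The noise is thus described by a random set in the sense of Dempster [5]. Their zonotopic mixture filter (ZMF) carries one weighted zonotope per unfalsified mode history and limits their number by greedy merging. This leaves open how small a reliable enclosure can be, and whether a bounded number of zonotopes can stay close to that limit for all time. Moreover, the guarantee in [1] refers to a fixed data record and does not bound the probability of missing the state (Remark 1).

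Existing finite-memory results do not settle these questions. Merging histories that share their recent modes is a classical approximation [6]. Finite windows are near-optimal under filter stability assumptions [7], but stability can fail when observations exclude some states outright [8], as they do under bounded noise. The closest result is due to Chatterjee, Saona and Ziliotto [9], who show that finite memory suffices in finite partially observed Markov decision processes without any mixing assumption. It concerns a known probability law and a time-averaged reward. Here the law is partly adversarial, and the guarantee is required at each instant.

On the negative side, undecidability is known for partially observed control [10], trace refinement of Markov decision processes [11], and exact reachability of linear systems with nonconvex input sets [12]. The obstruction found here concerns estimation with one convex set per mode, and it survives inflation of the noise bounds.

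The contributions, which concern detectable linear time-invariant systems with i.i.d. modes, are the following.

- **C1** We construct a filter with a bounded number of zonotopes that has guaranteed coverage at every instant. Its cost is exponentially close, uniformly in time, to the best cost under a small perturbation of the model. For a known initial state, an explicit bound of order $L^{-1/2}$ holds without perturbing the probabilities (Theorem 1).
- **C2** We show that the best steady-state cost of these filters equals the best steady-state cost of arbitrary estimators under a vanishing perturbation (Corollary 1). Any further gain from unbounded memory is therefore destroyed by an arbitrarily small modeling error.
- **C3** We prove that this cost cannot be computed, even approximately. In particular, it is undecidable whether a constant sensor bias can eventually be identified (Theorem 2).

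Section 2 formulates the problem and Section 3 builds a finite abstraction of it. Section 4 presents the filter and the main theorem. Section 5 treats undecidability, and Section 6 concludes.

## 2 System description and problem formulation

### 2.1 Notation and preliminaries

Unless indicated otherwise, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\mathbb B$ is its unit ball. A zonotope is a set $\langle c,E\rangle=\{c+Es:\|s\|\le1\}$. The inflation of a set is $\mathcal X^\delta:=\mathcal X\oplus\delta\mathbb B$. Inequalities, minima and maxima of vectors are taken entrywise.

A *size measure* is a function $\sigma$ from compact sets to $[0,\infty)$ that is monotone under inclusion and invariant under translation. Examples are volume, diameter, mean width, and the indicator that the diameter exceeds an alarm limit. We fix such a $\sigma$ and a level $\beta\in(0,1)$.

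### 2.2 System model

Consider, for $t\ge1$,

$$x_t=Ax_{t-1}+Bu_{t-1}+w_t,\qquad y_t=Cx_t+Du_t+v_t. \tag{1}$$

The input is a known sequence, the pair $(A,C)$ is detectable, and $x_0\in\mathcal X_0=\langle\bar x_0,E_0\rangle$. The noise satisfies $(w_t,v_t)\in\mathcal Z_{m_t}$ for given zonotopes $\mathcal Z_1,\dots,\mathcal Z_M$. The modes $m_t\in\mathcal M=\{1,\dots,M\}$ are i.i.d. with probabilities $\alpha_i>0$, the smallest of which is $\alpha_{\min}$.

Products of process and output zonotopes give the model of [1], except that here the initial state is not measured. We write $H=(m_1,\dots,m_t)$ for the random mode history and $\pi(h)=\prod_s\alpha_{h_s}$ for the probability of a word $h$.

### 2.3 Problem statement

An *estimator* at time $t$ returns a compact, possibly empty set $\mathcal C_t$. This set may depend on all of $y_{1:t}$ and, measurably, on an independent random seed.

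**Definition 1 (Validity and cost).** The *risk* of an estimator on a history $h$ is

$$R(h)=\big(\sup\mathbb P\{x_t\notin\mathcal C_t\},\ \sup\mathbb E\,\sigma(\mathcal C_t)\big).$$

Here $\mathbb P$ and $\mathbb E$ refer to the seed, and the suprema range over all initial states and noises allowed by $h$. The estimator is *valid* if $\mathbb E R_1(H)\le1-\beta$. Its *cost* is $\mathbb E R_2(H)$. The infimum of the costs of valid estimators is denoted $V_t$.

A valid estimator covers $x_t$ with probability at least $\beta$ under every rule for choosing the in-mode noise, including rules that know the whole mode history. Integrity risk in satellite navigation is accounted for in a similar way [13].

**Remark 1.** The ZMF weights do not give validity in this sense. Take $A=0$, $C=[1\ \ 0]$ and $|v_t|\le1/4$. One mode, of probability $0.01$, allows any $w_t\in[0,10^4]\times\{0\}$. The remaining probability is divided equally among the $10^4$ modes $w_t=(i,1)$, $i=1,\dots,10^4$.

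If a point mode occurs at $t=1$, only that mode and the broad mode survive the data. The broad mode receives weight $0.01/0.010099>0.99$, yet its zonotope lies on the first axis and misses the state. The enclosure of nominal level $0.99$ therefore has coverage $0.01$.

This does not contradict [1, Corollary 1], which holds the set of surviving histories fixed. In operation, that set depends on the realized history, a known hazard of conditioning [14].

We compare our filter with estimators that must tolerate small modeling errors. As in Hampel's notion of robustness [15], the errors are either small in magnitude or small in probability.

**Definition 2 (Perturbed model).** The $(\delta,\varepsilon)$-model differs from the model above in three ways.

1. The sets $\mathcal X_0$ and $\mathcal Z_i$ are replaced by $\mathcal X_0^\delta$ and $\mathcal Z_i^\delta$.
2. Size is measured by $\sigma(\mathcal C_t^\delta)$.
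3. Each instant is *flagged* with probability $\varepsilon$, independently of everything else. At a flagged instant the noise may lie in any of the sets $\mathcal Z_i^\delta$.

The risk $R(\omega,h)$ now also depends on the flag pattern $\omega$, and validity and cost are averaged over $(\omega,H)$. The optimal cost is denoted $V_t(\delta,\varepsilon)$.

Note that $R(\omega,h)$ does not depend on the flagged letters of $h$. The function $V_t(\delta,\varepsilon)$ is nondecreasing in both arguments, and $V_t(0,0)=V_t$. The *robust steady-state optimum* is

$$V_\infty:=\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}V_t(\delta,\delta).$$

We address two problems.

- **P1** Find a valid recursive filter with a bounded number of zonotopes whose cost is at most slightly above $V_t(\delta,\varepsilon)$ for every $t$.
- **P2** Determine whether $V_\infty$, and a filter that approaches it, can be computed from the model.

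## 3 A finite abstraction of the estimation error

We first replace the estimation error by a finite transition system that lies between the nominal model and a slightly inflated one. This device is familiar from robust symbolic control [16].

By detectability, there is a gain $G$ such that $(I-GC)A$ is Schur stable. Fix a resolution $\eta>0$, let $[\cdot]$ round each coordinate to $\eta\mathbb Z$, and put $\kappa=1+\|A\|+\|C\|$. Starting from $\hat x_0=\bar x_0$, run the observer

$$\hat x_t^-=A\hat x_{t-1}+Bu_{t-1},\qquad o_t=[y_t-C\hat x_t^--Du_t],\qquad \hat x_t=\hat x_t^-+Go_t. \tag{2}$$

For grid points $q,q',o$ and a mode $i$, define

$$w'=q'-Aq+Go,\qquad v'=o-C(q'+Go). \tag{3}$$

Write $q\xrightarrow{i,o}q'$ if $(w',v')\in\mathcal Z_i^{\kappa\eta}$. Let $\mathcal Q_0$ be the set of grid points in $\langle0,E_0\rangle^\eta$. A *run* is a sequence of consecutive transitions starting in $\mathcal Q_0$. It has a mode word and an output word. Let $\mathcal Q$ be the set of all points reached by runs.

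**Lemma 1.** *The set $\mathcal Q$ and the set of outputs of runs are finite. Moreover:*

*(i) Consider a trajectory of (1) with $x_0\in\mathcal X_0^{\eta/2}$ and $(w_s,v_s)\in\mathcal Z_{h_s}^{\eta/2}$. Then $q_s=[x_s-\hat x_s]$ is a run with mode word $h$ and the outputs given by (2).*

*(ii) Every run with mode word $h$ yields a trajectory $x_s=\hat x_s+q_s$ of (1) with noise in $\mathcal Z_{h_s}^{\kappa\eta}$. Both $\hat x_s$ and the data $y_s$ depend on the run only through its output word. This holds for any starting time and any starting value of the observer.*

*Proof.* Eliminating $o$ from (3) gives $q'=(I-GC)(Aq+w')-Gv'$. This is a stable recursion with bounded inputs. Hence the states and the outputs $o=C(Aq+w')+v'$ form bounded sets of grid points.

*Part (i).* Let $r_s=q_s-(x_s-\hat x_s)$, and let $r'_s$ be the rounding error in $o_s$. Both have norm at most $\eta/2$. Substitution in (3) gives

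$$w'_s-w_s=r_s-Ar_{s-1},\qquad v'_s-v_s=r'_s-Cr_s.$$

The total inflation is therefore at most $\kappa\eta$. Also $q_0\in\mathcal Q_0$.

*Part (ii).* Drive the first and third equations of (2) with the outputs of the run, and set $y_s=C\hat x_s^-+Du_s+o_s$. Then $x_s=\hat x_s+q_s$ satisfies (1) with the noise (3). ∎

## 4 The finite-memory zonotopic mixture filter

The filter uses the data to falsify histories. It never renormalizes their probabilities. Instead, the allowed risk is divided among the histories before any data arrive, as in the inferential models of Martin and Liu [17].

### 4.1 Labels, banks and risk tables

Fix $L\ge1$. The *label* $\lambda(h)$ of a word is the word itself if its length is at most $2L$. Otherwise, it consists of the first $L$ and the last $L$ letters. The filter stores $\hat x_t$ and a *bank* of labeled grid points. The bank $\mathcal B_0$ consists of the points of $\mathcal Q_0$ with the empty label, and

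$$\mathcal B_t=\big\{(\lambda(\mu i),q'):\ (\mu,q)\in\mathcal B_{t-1},\ i\in\mathcal M,\ q\xrightarrow{i,o_t}q'\big\}. \tag{4}$$

Since $\lambda(\lambda(h)i)=\lambda(hi)$, the bank lists the labels and endpoints of all runs with outputs $o_{1:t}$. An entry $(\mu,q)$ represents the zonotope $\langle\hat x_t+q,\frac\eta2I\rangle$. There are never more than $M^{2L}|\mathcal Q|$ entries.

For $q\in\mathcal Q$ and $S\subseteq\mathcal Q$, define

$$\ell(q,S)=\big(\mathbb 1\{q\notin S\},\ \sigma(S^\eta)\big),\qquad \Lambda=\max\{1,\sigma(\mathcal Q^\eta)\}.$$

Both entries of $\ell$ lie in $[0,\Lambda]$.

**Definition 3 (Feasible table).** A *table* $F$ assigns a vector in $[0,\infty)^2$ to each label. It is *feasible at time $t$* if every nonempty bank $\mathcal B$ that (4) can produce at time $t$ admits a distribution $p_{\mathcal B}$ on subsets of $\mathcal Q$ with

$$\mathbb E_{S\sim p_{\mathcal B}}\,\ell(q,S)\le F(\mu)\qquad\text{for all }(\mu,q)\in\mathcal B. \tag{5}$$

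Write $\bar F=\mathbb E F(\lambda(H))$, and let

$$W_t=\min\big\{\bar F_2:\ F\text{ feasible at time }t,\ \bar F_1\le1-\beta\big\}. \tag{6}$$

This is a finite linear program in $F$ and the distributions $p_{\mathcal B}$. The constant table $(0,\Lambda)$ is feasible, with $S=\mathcal Q$, so $W_t\le\Lambda$. Using a minimizer of (6), the filter draws $S\sim p_{\mathcal B_t}$ and reports

$$\mathcal C_t=\hat x_t+S^{\eta/2}. \tag{7}$$

The family of banks possible at time $t$ determines the family at time $t+1$, and there are finitely many such families. The law of the label is constant for $t\ge2L$. Hence the programs (6) are eventually periodic in $t$, and finitely many offline solutions serve for all time.

**Theorem 1 (Finite-memory filter).** *Consider the detectable system of Section 2.2 and the filter given by (2), (4), (6) and (7). Let $\delta\ge2\kappa\eta$. Then the following statements hold.*

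*(i) At every time $t$, the filter is valid and has cost at most $W_t$.*

*(ii) For every $\varepsilon\in(0,1)$ there are $c_1,c_2>0$, independent of $t$ and $L$, such that*

$$W_t\le V_t(\delta,\varepsilon)+c_1e^{-c_2L}\qquad\text{for all }t,L\ge1.$$

*(iii) If the initial state is known, that is, $E_0=0$, then with $n=|\mathcal Q|^{2|\mathcal Q|}$,*

$$W_t\le V_t(\delta,0)+\frac{4\Lambda^2}{1-\beta}\sqrt{\frac{n\,\alpha_{\min}^{-n}}{L}}\qquad\text{for all }t,L\ge1.$$

For fixed $\delta$ and $\varepsilon$, Statement (ii) gives excess cost $\gamma$ with a number of zonotopes that is polynomial in $1/\gamma$ and independent of $t$. The zonotopes may overlap or be disjoint, and $A$ may be unstable. The exact filter is not assumed to forget its initial condition.

### 4.2 Indistinguishable runs

The proof starts from an arbitrary estimator and averages its risk over the part of the history that the label omits. The averaged table need not be feasible, because runs that share their outputs may cease to do so when their modes are redrawn. We must therefore redraw several runs together, keeping a common output word while giving each mode word its correct law. The first lemma bounds the number of runs involved.

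**Lemma 2.** *Put $K=2|\mathcal Q|$. Let $\mathcal L$ be a set of labels, and let $F\ge(\Lambda,\Lambda)$ outside $\mathcal L$. Suppose that, for any $K$ runs of length $t$ with a common output word, labels $\mu^i\in\mathcal L$ and endpoints $q^i$, some random set $S$ satisfies*

$$\mathbb E\,\ell(q^i,S)\le F(\mu^i),\qquad i=1,\dots,K.$$

*Then $F$ is feasible at time $t$.*

*Proof.* Fix a bank. Its entries with labels outside $\mathcal L$ satisfy (5) for every distribution, so assume that other entries exist. Among them, for each point $q$ that occurs and each $j\in\{1,2\}$, select an entry $(\mu,q)$ minimizing $F_j(\mu)$. The constraints of these at most $K$ entries imply all the others. The selected entries come from runs with a common output word, and repeating some of them gives exactly $K$ runs. ∎

Let $\Gamma$ be the directed multigraph on $\mathcal Q^K$ whose edges are $K$-tuples of transitions with the same output. It has $n=|\mathcal Q|^K$ vertices. Each walk in $\Gamma$ carries $K$ mode words and one output word.

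Put $d=n!$, and call a walk of $d$ steps a *stride*. Let $\Gamma^d$ be the multigraph whose edges are the strides. A vertex on a cycle of $\Gamma^d$ lies on a simple cycle of $\Gamma$, whose length divides $d$. Every such vertex therefore has a loop in $\Gamma^d$.

**Definition 4 (Neutral component).** A strongly connected component of $\Gamma^d$ is *neutral* if, for every $N\ge1$, there is a probability distribution on its walks of $N$ strides under which each of the $K$ mode words has law $\pi$.

The $K$ words may depend on one another arbitrarily. A neutral component thus describes an ambiguity that can persist indefinitely while every explanation of the data looks statistically normal.

All vertices of a neutral component have loops. Padding a shortest path with loops gives the following property.

> **(C)** If a vertex can reach a neutral component in $\Gamma^d$, it can reach each vertex of that component in exactly $n$ strides. The same holds with the direction reversed.

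Put $k=nd$, the number of time steps in $n$ strides. The next lemma shows that a test on single mode words eliminates every ambiguity that is not neutral.

**Lemma 3.** *There are constants $c,c'>0$ and sets $\mathcal T_J\subseteq\mathcal M^{Jk}$, $J\ge1$, with $\pi(\mathcal T_J)\ge1-ce^{-c'J}$ and the following property. Every walk of $Jn$ strides whose $K$ mode words all lie in $\mathcal T_J$ visits a neutral component.*

*Proof.* See Appendix A. ∎

### 4.3 Proof of Theorem 1

*Part (i).* By Lemma 1(i), every trajectory with history $h$ has $(\lambda(h),q_t)\in\mathcal B_t$, where $q_t=[x_t-\hat x_t]$. If $q_t\in S$, then $x_t\in\mathcal C_t$. Thus (5) gives $R(h)\le F(\lambda(h))$, and averaging over $h$ proves the claim.

*Preparation for Parts (ii) and (iii).* The feasible tables form a convex set. Suppose that a feasible table has $\bar F\le(1-\beta+\gamma,\ V+\gamma)$ for some $V,\gamma\ge0$. Mix it with the table $(0,\Lambda)$, giving the latter weight $\gamma/(1-\beta+\gamma)$. The mixture satisfies the constraint in (6), so

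$$W_t\le V+\frac{2\Lambda\gamma}{1-\beta}. \tag{8}$$

Fix $t$ and any valid estimator $\mathcal C_t^*$ for the perturbed model in question. Let $V$ be its cost and $R$ its risk, and put $f=\min\{R,(\Lambda,\Lambda)\}$. Then $\mathbb Ef\le(1-\beta,V)$.

Given an output word, feed $\mathcal C_t^*$ the data of Lemma 1(ii) and set

$$S^*=(\mathcal C_t^*-\hat x_t)\cap\mathcal Q. \tag{9}$$

Every run with that output word gives an admissible trajectory of the perturbed model. Also, $(S^*)^\eta$ lies in a translate of $(\mathcal C_t^*)^\delta$. Hence, if the run has mode word $h$ and endpoint $q$,

$$\mathbb E\,\ell(q,S^*)\le f(\omega,h)\qquad\text{for every }\omega. \tag{10}$$

For $t\le2L$, labels are complete histories. The table $\mathbb E_\omega f(\omega,\cdot)$ is then feasible by (10), so $W_t\le V$. Assume from now on that $t>2L$.

*Part (ii).* Let $J=\lfloor L/(2k)\rfloor$. Since $W_t\le\Lambda$, the case $J=0$ is covered by enlarging $c_1$. Divide time into consecutive blocks of $k$ steps.

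- The *early blocks* are blocks $1,\dots,J$.
- The *test interval* consists of blocks $J+1,\dots,2J$.
- The *late blocks* are the last $J$ complete blocks up to time $t$.

The first two groups lie within the first $L$ instants, and the third lies within the last $L$. A history *passes* if its restriction to the test interval belongs to $\mathcal T_J$.

Let $\mathcal E$ be the event that some early block and some late block are entirely flagged. Then $\mathbb P(\mathcal E^c)\le2(1-\varepsilon^k)^J$. For $\omega\in\mathcal E$, let $(\tau_1,\tau_1+k]$ be the first such early block and $(\tau_2-k,\tau_2]$ the last such late block. Define

$$g_\omega(h)=\mathbb E\big[f(\omega,H)\ \big|\ H_s=h_s\text{ for all }s\notin(\tau_1,\tau_2]\big],$$

$$F(\lambda(h))=\mathbb E_\omega\big[\mathbb 1_{\mathcal E}\,g_\omega(h)\big]+\big(\mathbb P(\mathcal E^c)+\mathbb 1\{h\text{ does not pass}\}\big)(\Lambda,\Lambda).$$

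The right side depends only on $\lambda(h)$, so $F$ is a table. By the tower property, $\bar F\le\mathbb Ef+(\gamma,\gamma)$, where

$$\gamma=\Lambda\big(2(1-\varepsilon^k)^J+ce^{-c'J}\big).$$

We prove feasibility by Lemma 2, with $\mathcal L$ the set of passing labels. Take $K$ runs with a common output word, passing mode words $h^i$ and endpoints $q^i$. They form a walk in $\Gamma$. By Lemma 3, this walk visits a neutral component during the test interval.

Draw $\omega$. If $\omega\notin\mathcal E$, take $S=\mathcal Q$. Otherwise, modify the walk as follows.

1. On $(\tau_1+k,\tau_2-k]$, substitute a random walk in the neutral component, as supplied by Definition 4.
2. On $(\tau_1,\tau_1+k]$, use (C) to join the original vertex at time $\tau_1$ to the start of this random walk.
3. On $(\tau_2-k,\tau_2]$, use (C) to join its end to the original vertex at time $\tau_2$.

The result consists of $K$ runs of length $t$ with a common output word and the original endpoints. Let $S$ be the set (9) for this new output word.

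The new $i$th mode word agrees with $h^i$ outside $(\tau_1,\tau_2]$ and has law $\pi$ on the interval in Step 1. Its letters in Steps 2 and 3 may depend on everything else. However, these letters are all flagged, so $f(\omega,\cdot)$ ignores them. By (10),

$$\mathbb E[\ell(q^i,S)\mid\omega]\le g_\omega(h^i)\qquad\text{for }\omega\in\mathcal E.$$

Averaging over $\omega$ gives $\mathbb E\,\ell(q^i,S)\le F(\lambda(h^i))$ for all $i$. Hence $F$ is feasible.

The number $\gamma$ decays exponentially in $L$ and depends neither on $t$ nor on $\mathcal C_t^*$. Apply (8) and take the infimum over $\mathcal C_t^*$.

*Part (iii).* There are now no flags, and we write $f(h)$. We look instead for a block of modes on which the averaged risk depends little. The tool is the bound on the variation of a bounded martingale, as used in repeated games [18].

For $L<4n$ the claim follows from $W_t\le\Lambda$. Otherwise, put $J=\lfloor L/n\rfloor-1\ge L/(2n)$ and

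$$Y_j=\mathbb E[f(H)\mid H_{t-jn+1:t}],\qquad j=1,\dots,J+1.$$

The increments of this martingale are orthogonal. Hence some $j\le J$ has $\mathbb E\|Y_{j+1}-Y_j\|_2^2\le2\Lambda^2/J$. Set $\tau=t-jn$ and

$$F(\lambda(h))=\max_{a\in\mathcal M^n}Y_{j+1}(a,h_{\tau+1:t}).$$

Each word $a$ has probability at least $\alpha_{\min}^n$. A maximum of squares over $a$ is therefore at most $\alpha_{\min}^{-n}$ times their mean. The Cauchy–Schwarz inequality now gives $\bar F\le\mathbb Ef+(\gamma,\gamma)$, with

$$\gamma=\Lambda\sqrt{2\alpha_{\min}^{-n}/J}\le2\Lambda\sqrt{n\alpha_{\min}^{-n}/L}.$$

To check feasibility, take $K$ runs with a common output word, mode words $h^i$ and endpoints $q^i$. Remove cycles from the first $\tau$ steps of their walk in $\Gamma$ until this portion has length $\tau'<n$.

Next, simulate (1) from $\bar x_0$ for $\tau-\tau'$ steps, with i.i.d. modes and with the noise at the zonotope centers. Restart the observer at the resulting state, and continue with each shortened run by Lemma 1(ii).

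The initial point $q_0^i$ of run $i$ has norm at most $\eta$, because $E_0=0$. We absorb it by adding $Aq_0^i$ to the first process noise of the continuation. The required inflation is at most $2\kappa\eta\le\delta$.

We have obtained $K$ admissible trajectories of length $t$ with identical data and final states $\hat x_t+q^i$. The $i$th mode word is i.i.d. up to time $\tau-\tau'$, is fixed on $(\tau-\tau',\tau]$, and equals $h^i$ afterwards. The mean of $f$ on this word is an average of values $Y_{j+1}(a,h^i_{\tau+1:t})$, and so is at most $F(\lambda(h^i))$.

The set (9) computed from these data therefore meets the condition of Lemma 2, with $\mathcal L$ the set of all labels. Inequality (8) completes the proof. ∎

### 4.4 The robust steady-state optimum

The filter itself tolerates sufficiently small perturbations. This turns Theorem 1 into an exact characterization.

**Corollary 1.** *For every system of Section 2.2,*

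$$\inf_{L\ge1,\ \eta>0}\ \limsup_{t\to\infty}W_t=V_\infty.$$

*Proof.* In Theorem 1(ii), take $\varepsilon=\delta$ and $\eta=\delta/(2\kappa)$. Letting $L\to\infty$ and then $\delta\to0$ proves that the left side is at most $V_\infty$.

Conversely, fix $L$ and $\eta$, and run the filter in the $(\delta,\delta)$-model with $\delta\le\eta/2$. By Lemma 1(i), every trajectory gives a run whose mode word agrees with $H$ at unflagged instants. Also, $\mathcal C_t^\delta\subseteq\hat x_t+S^\eta$.

With probability at least $1-2L\delta$, no position of the label is flagged. Each average risk thus exceeds the corresponding entry of $\bar F$ by at most $2L\delta\Lambda$. Mixing with $S=\mathcal Q$ as in (8) gives

$$V_t(\delta,\delta)\le W_t+\frac{4L\delta\Lambda^2}{1-\beta}.$$

Take the limit superior in $t$ and let $\delta\to0$. ∎

**Remark 2.** For the volume measure, randomization can be removed at a factor of two. Report the cells that belong to $S$ with probability greater than $1/2$. By (5) and Markov's inequality, the miss probability is then at most $2(1-\beta)$ and the cost is at most $2W_t$.

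**Remark 3.** Statements (i) and (ii) of Theorem 1 use the dynamics only through Lemma 1. They therefore also hold for $x_t=\phi(x_{t-1})+w_t$ and $y_t=\psi(x_t)+v_t$, provided that $\phi,\psi$ are Lipschitz and the trajectories of the perturbed model are uniformly bounded. Take $\hat x_t=0$ and $o_t=[y_t]$, and let $\mathcal Q_0$ be the grid points of $\mathcal X_0^\eta$. Replace (3) by $w'=q'-\phi(q)$ and $v'=o-\psi(q')$, and use the Lipschitz constants in $\kappa$.

## 5 Undecidability of the optimal cost

Corollary 1 does not say how to choose $L$ and $\eta$. The next theorem shows that no general rule exists.

**Theorem 2.** *Fix a rational $\beta\in(1/2,1)$, and let $\sigma$ be the width of a set along the first state coordinate. From any Turing machine one can compute a detectable system (1), with rational data and equiprobable modes, whose first state is a constant sensor bias in $[0,1]$, such that:*

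*(i) if the machine halts on the empty tape, then $V_\infty=0$ and $V_t\to0$;*

*(ii) if it does not halt, then $V_t\ge2\beta-1$ for every $t$.*

*Consequently, no algorithm approximates $V_\infty$, or $\limsup_tV_t$, with error less than $\beta-1/2$ for all such systems. Nor can an algorithm always return a rational design $(G,\eta,L)$ with $\limsup_tW_t<V_\infty+2\beta-1$.*

The construction makes two values of the bias indistinguishable exactly when the two mode histories obey a local relation. This relation contains a perfect matching if the machine never halts. If the machine halts, it relates no two typical histories.

### 5.1 Linked histories

Let $\Sigma$ be an alphabet and $\mathcal F$ a list of forbidden words of length five over $\Sigma\times\Sigma$. A word $a\in\Sigma^t$ is *linked* to $a'\in\Sigma^t$ if no five consecutive pairs $(a_s,a'_s)$ form a word of $\mathcal F$.

**Lemma 4.** *From a Turing machine one can compute $\Sigma$ and $\mathcal F$ with the following properties.*

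*(i) If the machine halts, there are sets $U,U'$ of words of a common length, with $|U|=|U'|+1$, for which the following holds. Whenever $a$ is linked to $a'$, the number of occurrences of $U'$-words in $a'$ is at least the number of occurrences of $U$-words in $a$, minus four.*

*(ii) If the machine does not halt, then for every $t$ there is a permutation $\Phi$ of $\Sigma^t$ such that every $a$ is linked to $\Phi(a)$.*

*Proof.* See Appendix B. ∎

We next realize this relation with one zonotope per mode. Let $\mathcal M=\Sigma\times\mathbb Z_3$, with equal probabilities. Let $\mathcal P$ be the set of ordered pairs of modes of the form $((a,j),(a',j+1))$. No mode is paired with itself, and two distinct modes appear together in at most one element of $\mathcal P$. A history $h$ is *linked* to $h'$ if $(h_s,h'_s)\in\mathcal P$ for all $s$ and the $\Sigma$-part of $h$ is linked to that of $h'$.

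Let $e_p$ be the unit vectors of $\mathbb R^{\mathcal P}$, and let $\mathcal P_i$ be the set of pairs that contain mode $i$. Let $\mathcal Y_i$ be the zonotope centered at one of the vectors $e_p$, $p\in\mathcal P_i$, and generated by its differences with the others. It contains all these vectors. Each of its points is supported on $\mathcal P_i$ and has entries summing to one. Let $N_i$ be the coordinate projection onto the pairs whose *first* member is $i$.

The state is $(\theta_t,z_t,g_t,\dots,g_{t-4})$, with

$$\theta_t=\theta_{t-1},\qquad z_t\in\mathcal Y_{m_t},\qquad g_t=N_{m_t}z_t.$$

Thus $(z_t,g_t)$ is process noise that ranges over a zonotope. Initially $\theta_0\in[0,1]$ and all other entries are zero. The outputs are

$$z_t,\qquad \theta_t+\mathbf 1^\top g_t,\qquad \sum_{j=1}^5g_{t-5+j}(p_j)+v_t^{p_1\cdots p_5}. \tag{11}$$

There is one output of the third kind for each $(p_1,\dots,p_5)\in\mathcal P^5$ whose $\Sigma$-part is forbidden. Each has its own noise in $[-2,2]$. The system is detectable, since $\theta$ is observed and the remaining dynamics are nilpotent.

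**Lemma 5.** *The system above has the following properties.*

*(i) If $h$ is linked to $h'$, there are trajectories with these histories, identical outputs, and biases $0$ and $1$, respectively.*

*(ii) Inflate all sets by a sufficiently small $\delta$. If two trajectories have identical outputs up to time $t$, then either one history is linked to the other, or $|\theta_t-\theta'_t|=O(\delta)$. The constants depend only on $|\mathcal P|$.*

*Proof. Part (i).* Take $z_s=z'_s=e_p$ with $p=(h_s,h'_s)$. Then $g_s=e_p$ and $g'_s=0$, so the first two outputs agree. No forbidden word occurs, so each sum in (11) lies in $[0,4]$ for the first trajectory and is zero for the second. The two measurement noises can cancel this difference.

*Part (ii).* The first output gives $z_s-z'_s=O(\delta)$. If $h_s=h'_s$, it follows that $g_s-g'_s=O(\delta)$.

If $h_s\ne h'_s$, then $z_s$ is $O(\delta)$ outside $\mathcal P_{h_s}\cap\mathcal P_{h'_s}$, and its entries sum to $1+O(\delta)$. The intersection must therefore consist of one pair $p$, and $z_s=e_p+O(\delta)$. Hence $g_s-g'_s=\pm e_p+O(\delta)$, with the plus sign exactly when $p=(h_s,h'_s)$.

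By the second output, $\theta'_s-\theta_s$ is within $O(\delta)$ of $0$, $1$ or $-1$, according to these cases. This difference changes by at most $2\delta$ per step, so the same case holds at every instant.

If it is the case $0$, we are done. Otherwise, exchange the trajectories if necessary so that the sign is positive. Then $(h_s,h'_s)\in\mathcal P$ for all $s$. A forbidden word would make one of the sums in (11) differ by $5-O(\delta)$. The measurement noises can cancel only $4+O(\delta)$, so $h$ is linked to $h'$. ∎

### 5.2 Proof of Theorem 2

*Part (i).* Put $N=|U'|$, and let $\rho$ be the uniform probability of one word of $U$. Let $\mathcal H_t$ contain the histories whose $\Sigma$-part has more than $(N+\frac23)\rho t$ occurrences of $U$-words and fewer than $(N+\frac13)\rho t$ occurrences of $U'$-words. By Lemma 4(i), for large $t$ no member of $\mathcal H_t$ is linked to another.

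For the random history $H$, the two frequencies converge to $(N+1)\rho$ and $N\rho$. Changing one letter changes each count by a bounded amount. Hence, if $\delta$ is small enough, then with probability tending to one every history that agrees with $H$ at the unflagged instants lies in $\mathcal H_t$.

In the $(\delta,\delta)$-model, report all states compatible with the data, the inflated bounds and some history in $\mathcal H_t$. This estimator is valid for large $t$. By Lemma 5(ii), its width is $O(\delta)$. Thus $V_\infty=0$, and $V_t\to0$ by monotonicity.

*Part (ii).* Extend $\Phi$ to $\mathcal M^t$ by adding one to every $\mathbb Z_3$-coordinate. By Lemma 5(i), the histories $h$ and $\Phi(h)$ can produce the same data with biases $0$ and $1$. A set containing both states has width at least one. Every estimator therefore satisfies

$$R_2(h)\ge1-R_1(h)-R_1(\Phi(h)).$$

Since $\Phi$ preserves the uniform law, every valid estimator has cost at least $1-2(1-\beta)=2\beta-1$.

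*Consequences.* An approximation with the stated error would decide the halting problem. For a rational design, $\limsup_tW_t$ can be computed exactly, since it is the largest value among the finitely many recurring rational programs (6). A design with the stated accuracy would have $\limsup_tW_t<2\beta-1$ exactly when the machine halts. ∎

**Remark 4.** The degenerate zonotopes are inessential. Inflating all sets by a small rational $\delta_0$, chosen from $|\mathcal P|$ and $\beta$ alone, makes them full-dimensional. The same proof then separates a steady-state cost of $O(\delta_0)$ from one of at least $2\beta-1$.

## 6 Conclusions

For detectable linear time-invariant systems with i.i.d. zonotopic mixture noise, a bounded bank of zonotopes provides valid enclosures at every instant. Its cost is nearly as small as that of any estimator that tolerates small modeling errors. The set constraints are propagated through the whole record, while probabilities are needed only for the first and the most recent modes. A design that approaches the robust steady-state optimum always exists, but it cannot in general be computed.

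These results are structural. The grid and the offline programs are far too large for systems of realistic dimension, and the constants in Theorem 1(ii) are not explicit. Two questions remain open. One is whether finite memory suffices when the initial state is uncertain and the mode probabilities are not perturbed. The other is whether it suffices to match estimators that need to be valid only for noise chosen without knowledge of future modes.

## Appendix A: Proof of Lemma 3

If the condition of Definition 4 fails for some length, it fails for all larger lengths. Choose a length $r$ at which it fails for every component that is not neutral.

For such a component, consider all distributions on its walks of $r$ strides. The resulting tuples $(\nu^1,\dots,\nu^K)$ of laws of the mode words form a polytope, possibly empty, that does not contain $(\pi,\dots,\pi)$. There are finitely many components. Hence there is $\zeta>0$ such that every one of these tuples has $|\nu^i(a)-\pi(a)|\ge\zeta$ for some $i$ and some $a\in\mathcal M^{rd}$.

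For $J<r$, set $\mathcal T_J=\emptyset$. For $J\ge r$, split a word of length $Jk$ into $n$ parts of length $Jd$. In each part, take the first $\lfloor J/r\rfloor$ disjoint pieces of length $rd$. The word belongs to $\mathcal T_J$ if, in every part, each $a\in\mathcal M^{rd}$ has empirical frequency differing from $\pi(a)$ by less than $\zeta$.

By Hoeffding's inequality, this fails with probability at most $2nM^{rd}\exp(-2\zeta^2\lfloor J/r\rfloor)$. This gives the required bound, after enlarging $c$ to cover $J<r$.

A walk in $\Gamma^d$ changes component at most $n-1$ times, so one of its $n$ parts stays in a single component. Choose one of the pieces of that part uniformly at random. If all $K$ mode words lie in $\mathcal T_J$, the resulting laws satisfy $|\nu^i(a)-\pi(a)|<\zeta$ for all $i$ and $a$. The component is therefore neutral. ∎

## Appendix B: Proof of Lemma 4

We may assume that the machine has a one-sided tape, moves at every step, never moves left from the first cell, and makes at least one step. By adding a step counter, we may also assume that it either halts or visits infinitely many cells.

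Write a configuration as the list of visited cells between end markers $\vdash$ and $\dashv$. The scanned cell is a *tagged* letter, which also records the control state. The initial configuration is $c_0={\vdash}\,T_0\,{\dashv}$. The alphabet $\Sigma$ consists of the tape symbols, the tagged letters, both markers, a letter $\circ$ for an unused cell, and an additional tagged letter $X$ used for erasing.

Consider the following rewriting rules. Here $b,b'$ are tape symbols, and the first four kinds follow the transition table of the machine.

| Rule | Meaning |
|---|---|
| $b\,T\to T'\,b'$ | move left |
| $T\,b\to b'\,T'$ | move right |
| $T\,{\dashv}\,{\circ}\to b'\,T'\,{\dashv}$ | move right onto a new cell |
| $T\,{\dashv}\,s\to X\,{\dashv}\,s$, for any $s\ne\circ$ | a new cell is needed but unavailable |
| $b\,X\,{\dashv}\to X\,{\dashv}\,{\circ}$ | erase one cell |
| ${\vdash}\,X\,{\dashv}\to{\vdash}\,T_0\,{\dashv}$ | restart |

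Call the letter $T$ or $X$ on the left side the *active* letter of the rule. At most one rule applies at a given active letter, and none applies at a halting one.

Let $\mathcal F$ forbid every window of five pairs of $(a,a')$ that violates one of the following conditions.

- **(L1)** If $a$ and $a'$ differ at the center, then a rule changes that position. That is, within the window, $a$ shows the left side of the rule and $a'$ shows its right side at the same place, which includes the center.
- **(L2)** If the first four letters of $a$ are $c_0\circ$, then those of $a'$ are not.

*Part (i).* Let $c_0,\dots,c_N$ be the configurations of the halting computation, which are distinct. Pad them with letters $\circ$ to a common length, so that each ends in $\circ$. Let $U$ contain all the padded words, and let $U'$ omit the first.

Suppose that $a$ is linked to $a'$ and contains the padded $c_j$, away from its first two and last two positions. No rule whose active letter is outside this occurrence can change it. A rule active on the left can meet it only in its marker $\vdash$, in the role of the unchanged letter $s$. A rule active on the right would have $\circ$ to the left of its active letter, and no rule has this form.

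By (L1), the word $a'$ therefore shows the padded $c_j$ or $c_{j+1}$ at this place. For $j=0$ it shows $c_1$, by (L2). For $j=N$ it shows $c_N$, since no rule applies. In every case it shows a word of $U'$. At most four occurrences were excluded at the ends, which proves the claim.

*Part (ii).* Start from $c_0\circ^j$, $j\ge0$, followed by a letter other than $\circ$. The machine eventually runs out of cells, erases its tape, and returns to $c_0\circ^j$. Since the rules are deterministic, the words visited form a cycle. Different values of $j$ give words of different lengths.

A *zone* of $a$ is an occurrence of a word from one of these cycles that is not followed by $\circ$. Every zone consists of a configuration followed by a maximal string of letters $\circ$, and its only marker $\vdash$ is its first letter. Distinct zones are therefore disjoint.

Let $\Phi$ replace every zone by its successor on its cycle. This moves no marker $\vdash$. Whether a zone starts at such a marker depends only on the letters up to the next one, so $\Phi(a)$ has its zones in the same places as $a$. Replacing zones by their predecessors inverts $\Phi$, which is thus a permutation.

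Every change made by $\Phi$ is an application of a rule. The only exception is a rule of the fourth kind whose letter $s$ would lie beyond the end of the word. It changes position $t-1$, which is not the center of a window. Hence (L1) holds. Every occurrence of $c_0\circ$ starts a zone and is altered by $\Phi$, so (L2) holds as well. ∎

## References

[1] R. A. González, A. L. Cedeño and V. Puig. The zonotopic mixture filter. arXiv:2608.17897, 2026.

[2] C. Combastel. Zonotopes and Kalman observers: gain optimality under distinct uncertainty paradigms and robust convergence. *Automatica*, 55, 2015.

[3] U. D. Hanebeck and J. Horn. New estimators for mixed stochastic and set theoretic uncertainty models: the vector case. *European Control Conference*, 1999.

[4] B. Noack, V. Klumpp and U. D. Hanebeck. State estimation with sets of densities considering stochastic and systematic errors. *International Conference on Information Fusion*, 2009.

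[5] A. P. Dempster. Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38, 1967.

[6] G. A. Ackerson and K. S. Fu. On state estimation in switching environments. *IEEE Transactions on Automatic Control*, 15, 1970.

[7] A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. arXiv:2010.07452.

[8] T. Kaijser. A limit theorem for partially observed Markov chains. *Annals of Probability*, 3, 1975.

[9] K. Chatterjee, R. Saona and B. Ziliotto. The complexity of POMDPs with long-run average objectives. arXiv:1904.13360.

[10] O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

[11] N. Fijalkow, S. Kiefer and M. Shirmohammadi. Trace refinement in labelled Markov decision processes. arXiv:1510.09102.

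[12] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell. On the decidability of reachability in linear time-invariant systems. *Hybrid Systems: Computation and Control*, 2019.

[13] J. Blanch et al. Baseline advanced RAIM user algorithm and possible improvements. *IEEE Transactions on Aerospace and Electronic Systems*, 51, 2015.

[14] P. D. Grünwald and J. Y. Halpern. Updating probabilities. *Journal of Artificial Intelligence Research*, 19, 2003.

[15] F. R. Hampel. A general qualitative definition of robustness. *Annals of Mathematical Statistics*, 42, 1971.

[16] J. Liu. Robust abstractions for control synthesis: completeness via robustness for linear-time properties. *Hybrid Systems: Computation and Control*, 2017.

[17] R. Martin and C. Liu. Inferential models: a framework for prior-free posterior probabilistic inference. *Journal of the American Statistical Association*, 108, 2013.

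[18] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
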